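# ORDER BARRIERS FOR TIME DISCRETIZATIONS OF THE STOKES VELOCITY TRACKING PROBLEM WITH POINTWISE CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the temporal accuracy, in the space-time $L^2$ norm, that is attainable in Stokes velocity tracking on a convex polygon or polyhedron, with control bounds $g_a<0<g_b$. For solenoidal $L^2$ initial data, and for forces and targets that are smooth in time and square integrable in space, discontinuous Galerkin schemes of degree $k\ge3$ on graded partitions have order $5/2$ for the state, and $7/2$ for the adjoint and the variationally discretized control. Our main result shows that these orders are optimal for this class of data, up to a logarithm in two dimensions. For one target, built from a Whitney-type counterexample to Sard's theorem, no choice of temporal basis improves the orders for the state and adjoint, and no choice of time steps improves the order for the control. On quasi-uniform partitions the barrier is lower. For an unforced flow starting from rest, a target that is smooth and compactly supported in time, and $k\ge2$, the orders are exactly $7/4$ and $11/4$ whenever the optimal control has nonzero spatial mean at the initial time.

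**Keywords:** Discontinuous Time-Stepping Schemes, Stokes Equations, Control Constraints, Lower Bounds, Low-Rank Approximation.

**Mathematics Subject Classification:** 65M60, 65M15, 49M25, 41A46.

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron, and fix $T,\nu,\alpha>0$ and $g_a<0<g_b$. The problem studied here is to minimize

$$J(y,g)=\frac12\int_0^T\|y-y_d\|^2_{\mathbf L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{\mathbf L^2(\Omega)}dt \tag{1.1}$$

over controls whose components lie in $[g_a,g_b]$, where

$$y_t-\nu\Delta y+\nabla p=f+g,\qquad \operatorname{div}y=0,\qquad y|_\Gamma=0,\qquad y(0)=y_0. \tag{1.2}$$

Here $\Gamma=\partial\Omega$ and $y_0\in\mathbf W=\{v\in\mathbf L^2(\Omega):\operatorname{div}v=0,\ v\cdot\mathbf n=0\}$.

Chrysafinos and Karatzas [2] analyze discontinuous Galerkin (dG) time stepping of arbitrary degree $k$ for this problem. Without control constraints they obtain order $k+1$ for smooth solutions. With constraints they bound the control error by $Ch$ when $\tau\le Ch^2$, and they describe limited regularity as a barrier to high order [2, Section 3.1 and Remark 4.4]. Our goal is to locate that barrier.

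Write $y,\mu,g$ for the optimal state, adjoint and control, $y_h,\mu_h,g_h$ for their discrete counterparts, and $\|\cdot\|_T$ for the space-time $L^2$ norm. Suppose that $f\in H^2[0,T;\mathbf L^2]$ and $y_d\in H^3[0,T;\mathbf W]$. For $k\ge3$ and a fixed graded partition with $N$ steps, Theorem 4.2 gives

$$\|y-y_h\|_T\le C(h+N^{-5/2}),\qquad \|\mu-\mu_h\|_T+\|g-g_h\|_T\le C(h^2+N^{-7/2}). \tag{1.3}$$

This requires more of $f$ and $y_d$ than [2] does, but it needs no hypothesis on the pressure and no relation between $h$ and $N$.

One might hope to do better by adapting the steps or the degrees to the times at which the constraint becomes active. The main result, Theorem 5.4, rules this out. For $d=3$, $y_0=0$ and $f=0$, we construct one target $y_d\in C_c^\infty(0,T;\mathbf W)$ such that

$$\Big\|y-\sum_{i=1}^Na_i(t)b_i(x)\Big\|_T\ge cN^{-5/2},\qquad \Big\|\mu-\sum_{i=1}^Na_i(t)b_i(x)\Big\|_T\ge cN^{-7/2} \tag{1.4}$$

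for all $N$ and all $a_i\in L^2(0,T)$, $b_i\in\mathbf L^2(\Omega)$. For this target the control error of every dG scheme, on every partition with $N$ steps, is at least $c_kN^{-7/2}$. For $d=2$ the same holds up to a power of $\log N$. In the example the switching time is flat on a Cantor set of positive measure, and yet its values are spread out at every scale.

The partitions in [2] are quasi-uniform, and there a lower barrier appears. Truncating a solenoidal field can give it a nonzero mean, and the resulting pressure produces a boundary layer at $t=0$. Let $y_0=0$, $f=0$, $y_d\in C_c^\infty(0,T;\mathbf W)$ and $\int_\Omega g(0)\,dx\neq0$. Theorems 4.3 and 5.6 show that for $k\ge2$ the temporal orders are then exactly $7/4$ for the state and $11/4$ for the adjoint and control. This occurs even for targets in $C_c^\infty((0,T)\times\Omega)$.

The bounds (1.4) cover adaptive steps, variable degrees and spectral methods in time, and reduced bases of dimension $N$ in space. They do not cover time steps that vary in space, or post-processing that increases the number of products beyond a fixed multiple of $N$. The target in (1.4) is only shown to be square integrable in space. For a target that is smooth in all variables we prove (1.4) with the exponents $7/2$ and $11/2$ (Proposition 5.5). We do not know the optimal exponents for that class.

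### 1.1. Related results.

The lowest order dG scheme for constrained velocity tracking is analyzed in [1], and pointwise-in-time state constraints are treated in [13]. For the uncontrolled Stokes equations, Leykekhman and Vexler [12] prove best approximation type estimates in $\|\cdot\|_T$, and the rate $\tau+h^2$ for $H^1$ initial data. The first estimate of Lemma 3.2 below is of this type.

The closest high order results known to us concern the heat equation with finitely many time-dependent controls. Second order is proved in [14, 20], and third order with post-processing in [18]. Theorem 5.6 shows that third order fails on quasi-uniform partitions for distributed control of the Stokes equations, for any control obtained by truncating a piecewise polynomial of fixed degree. We know of no earlier lower bound for (1.1)–(1.2) that holds for all temporal bases.

Several ingredients come from earlier work. Variational discretization is due to Hinze [9], and the truncation estimate of Lemma 2.2 to Savaré [16]. The use of elliptic solution operators follows Thomée [19], and graded dG partitions are studied in [17]. Nonlocal compatibility conditions at $t=0$ were identified by Heywood and Rannacher [8]. For the fractional regularity threshold of the Leray projection, see [7]. Moving fronts are a known obstruction to low-rank approximation [15], also in parametric control [11]. Our Cantor construction adapts Whitney's idea [21] of a function with a large set of critical values. Here it has to be realized by the solution of a nonlinear optimality system whose data are smooth in time.

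## 2. Background.

### 2.1. Notation.

The norm and inner product of $\mathbf L^2=\mathbf L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Those of $\mathcal H=L^2[0,T;\mathbf L^2]$ carry the index $T$. Let $\mathbf V=\mathbf W\cap\mathbf H^1_0$, and let $\mathcal V$ consist of the smooth, compactly supported solenoidal fields. We write $P$ for the orthogonal projection onto $\mathbf W$, $A=-\nu P\Delta$ for the Stokes operator, and $G=A^{-1}P$.

The stationary Stokes problem on $\Omega$ is $\mathbf H^2\times H^1$ regular [4, 10], so $D(A)=\mathbf H^2\cap\mathbf V$. The Neumann problem is $H^2$ regular [6], so $P\mathbf H^1_0\subset\mathbf H^1$.

For an interval $I$ and $s=j+\vartheta$, with $j\in\mathbb N_0$ and $0<\vartheta<1$, the space $B^s(I)=B^s_{2,\infty}(I;\mathbf L^2)$ has the norm

$$\|v\|_{H^j(I;\mathbf L^2)}+\sup_{\eta>0}\eta^{-\vartheta}\|v^{(j)}(\cdot+\eta)-v^{(j)}\|_{L^2(I\cap(I-\eta);\mathbf L^2)}.$$

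These are the real interpolation spaces, with second index $\infty$, of the Sobolev scale in time.

Constants $c,C>0$ may depend on the fixed parameters, the data and $k$, but not on $h$ or on the partition.

### 2.2. The optimality system.

Let $\mathcal A_{ad}\subset\mathcal H$ be the admissible set, let $\operatorname{Proj}$ denote componentwise truncation to $[g_a,g_b]$, and put $m=\min(-g_a,g_b)$. Define $SF(t)=\int_0^te^{-(t-s)A}PF(s)\,ds$. By strict convexity, the optimal triple is the unique solution of

$$y=e^{-tA}y_0+S(f+g),\qquad \mu=S^*(y-y_d),\qquad g=\operatorname{Proj}u,\qquad u=-\mu/\alpha. \tag{2.1}$$

Set $K=S^*S$. For $F\in\mathcal H$, let $\tilde F$ be its odd extension across $t=T$, continued by zero outside $(0,2T)$. Fubini's theorem gives, on $(0,T)$,

$$KF(t)=\frac12\int_{\mathbb R}A^{-1}e^{-|t-s|A}P\tilde F(s)\,ds=\big((A^2-\partial_t^2)^{-1}P\tilde F\big)(t). \tag{2.2}$$

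**Lemma 2.1.** *For $F\in\mathcal H$, the function $z=KF$ satisfies*
$$\|z_{tt}\|_T+\|Az_t\|_T+\|A^2z\|_T\le C\|F\|_T.$$
*If $F\in\mathcal A_{ad}$, then $z_t$ is continuous on $[0,T]\times\bar\Omega$. Moreover, $|z_t|\le C$ there, and $|\nabla z|\le C_{\Omega'}$ on $[0,T]\times\Omega'$ for $\Omega'\Subset\Omega$, uniformly in $F\in\mathcal A_{ad}$.*

*Proof.* The first estimate follows from (2.2) by Fourier transformation in time and the spectral theorem. Next,
$$z_t(t)=-\frac12\int_{\mathbb R}\operatorname{sgn}(t-s)\,e^{-|t-s|A}P\tilde F(s)\,ds .$$
Agmon's inequality gives $\|e^{-sA}v\|_{C(\bar\Omega)}\le Cs^{-d/4}\|v\|$. Since $d/4<1$ and $\tilde F$ is bounded, the claims on $z_t$ follow. Finally, $Az$ is bounded in $H^1[0,T;\mathbf W]\cap L^2[0,T;D(A)]\subset C[0,T;\mathbf V]$. Interior Stokes regularity then bounds $z(t)$ in $\mathbf H^3_{loc}\subset C^1$. ∎

**Lemma 2.2** (cf. [16]). *On a bounded interval $I$, every scalar $v\in H^2(I)$ satisfies $\operatorname{Var}_I(\operatorname{Proj}v)'\le C_I\|v\|_{H^2(I)}$. Consequently, for $\mathbf L^2$-valued $v$,*
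$$\|\operatorname{Proj}v\|_{B^{3/2}(I)}\le C_I\|v\|_{H^2(I;\mathbf L^2)}.$$

*Proof.* Let $\Psi$ be smooth and convex with $0\le\Psi'\le1$. Integration by parts gives $\int_I\Psi''(v)v'^2\le2\|v'\|_{L^\infty}+\|v''\|_{L^1}$. Hence $\|\Psi(v)''\|_{L^1}\le C\|v\|_{H^2}$. The first claim follows by approximating the two positive parts in $\operatorname{Proj}v=g_a+(v-g_a)_+-(v-g_b)_+$.

For $w=(\operatorname{Proj}v)'$ we have $\|w(\cdot+\eta)-w\|_{L^2}^2\le2\eta\|w\|_{L^\infty}\operatorname{Var}w\le C\eta\|v\|^2_{H^2}$. Integration over $\Omega$ gives the second claim. ∎

## 3. The discrete optimal control problem.

### 3.1. Preliminaries.

As in [2], we use a conforming, uniformly inf-sup stable finite element pair with at least first order approximation in $\mathbf H^1\times L^2$. Let $\mathbf U_h$ be its discretely solenoidal subspace, $P_h$ the orthogonal projection onto $\mathbf U_h$, $A_h$ the discrete Stokes operator, and $G_h=A_h^{-1}P_h$. Both $G$ and $G_h$ are self-adjoint and nonnegative on $\mathbf L^2$. The stationary $L^2$ error estimate [5, Chapter II] reads

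$$\|G-G_h\|_{\mathbf L^2\to\mathbf L^2}\le Ch^2. \tag{3.1}$$

Let $0=t^0<\dots<t^N=T$ be any partition, with steps $\tau_n$ and $\tau=\max\tau_n$. Let $\mathcal H_\tau\subset\mathcal H$ consist of the piecewise polynomials in time of degree at most $k$, and let $\Pi$ be the orthogonal projection onto it. With the usual notation for one-sided values and jumps, define $D:\mathcal H_\tau\to\mathcal H_\tau$ and $\iota:\mathbf L^2\to\mathcal H_\tau$ by

$$(Dv,w)_T=\sum_{n=1}^N\int_{t^{n-1}}^{t^n}(v_t,w)\,dt+\sum_{n=1}^{N-1}([v^n],w^n_+)+(v^0_+,w^0_+),\qquad (\iota v,w)_T=(v,w^0_+).$$

The operator $D$ commutes with spatial operators, and

$$(Dv,v)_T\ge\tfrac12\|v^0_+\|^2. \tag{3.2}$$

Let $R$ be the dG interpolant in time: $Rv(t^n_-)=v(t^n)$, and $v-Rv$ is orthogonal to polynomials of degree $k-1$ on each step. Let $R'$ be its time-reversed version. Integration by parts gives $DRv=\Pi v_t+\iota v(0)$ for $v\in H^1[0,T;\mathbf L^2]$. If $I'\subset I$ is a union of steps of length at most $\hat\tau$, interpolation between the standard $H^1$ and $H^{k+1}$ estimates gives

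$$\|v-Rv\|_{L^2(I';\mathbf L^2)}\le C_I\,\hat\tau^{\min(s,k+1)}\|v\|_{B^s(I)},\qquad s>1,\ s\notin\mathbb N. \tag{3.3}$$

The same holds for $R'$.

### 3.2. The discrete optimality system.

The time-discrete and fully discrete solution operators are
$$S_\tau=(I+GD)^{-1}G\Pi,\qquad S_h=(I+G_hD)^{-1}G_h\Pi .$$
Thus $w=S_hF$ takes values in $\mathbf U_h$ and solves $(D+A_h)w=P_h\Pi F$. The variational discretization of [2, Section 4.3] is

$$y_h=S_h(f+g_h+\iota y_0),\qquad \mu_h=S_h^*(y_h-y_d),\qquad g_h=\operatorname{Proj}(-\mu_h/\alpha). \tag{3.4}$$

By (3.2), $GD$ and $G_hD$ are accretive, so both inverses above have norm at most one. Hence

$$\|S_\tau\|+\|S_h\|\le C,\qquad \|AS_\tau\|\le1,\qquad \|DS_\tau\|\le2. \tag{3.5}$$

The same bounds hold for $S_\tau^*$ and $S_h^*$, with $D^*$ in place of $D$.

**Lemma 3.1.** *We have $\|S_\tau-S_h\|\le Ch^2$. For $v\in\mathbf W$,*
$$\|(S_\tau-S_h)\iota v\|_T\le Ch\|v\|,\qquad \|(S_\tau^*S_\tau-S_h^*S_h)\iota v\|_T\le Ch^2\|v\|.$$
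*For $v\in\mathbf V$, the first of these bounds can be replaced by $Ch^2\|A^{1/2}v\|$.*

*Proof.* The operator bound follows from (3.1) and the identity
$$S_\tau-S_h=(I+G_hD)^{-1}(G-G_h)(I+GD)^{-1}\Pi. \tag{3.6}$$

Test $(I+GD)w=G\iota v$ with $w$ and apply (3.2) to $G^{1/2}w$. This, and the same argument for $G_h$, gives
$$\|S_\tau\iota v\|_T^2\le\tfrac12(Gv,v),\qquad \|S_h\iota v\|_T^2\le\tfrac12(G_hv,v)\le\tfrac12(Gv,v)+Ch^2\|v\|^2. \tag{3.7}$$
For $v\in\mathbf V$ it follows that $\|(I+GD)^{-1}\iota v\|_T=\|AS_\tau\iota v\|_T\le\|A^{1/2}v\|$, so (3.6) yields the bound $Ch^2\|A^{1/2}v\|$. For $v\in\mathbf W$, split $v$ at the spectral value $h^{-2}$ of $A$. Use the bound just proved on the low part and (3.7) on the high part.

For the remaining estimate, let $z_\tau=S_\tau^*S_\tau\xi$ and $z_h=S_h^*S_h\xi$, where $\|\xi\|_T=1$. By duality we must show that $\|(z_\tau-z_h)^0_+\|\le Ch^2$. Put $w=Az_\tau=S_\tau^*AS_\tau\xi$. By (3.5) and (3.2), $\|D^*w\|_T+\|w^0_+\|\le C$. Since $GD^*w+w=S_\tau\xi$, the function $e=G_hw-z_h$ satisfies
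$$(D^*+A_h)e=P_h\big[(G_h-G)D^*w+(S_\tau-S_h)\xi\big].$$
The right side has norm at most $Ch^2$. Testing with $e$ and using Poincaré's inequality gives $\|e^0_+\|\le Ch^2$. Now use $z_\tau-z_h=(G-G_h)w+e$. ∎

**Lemma 3.2.** *For $F\in\mathcal H$ and $v_0\in\mathbf W$, let $v=e^{-tA}v_0+SF$, $v_\tau=S_\tau(F+\iota v_0)$ and $\rho=v-Rv$. Then*
$$\|v-v_\tau\|_T\le2\|\rho\|_T,\qquad \|S_\tau^*(v-v_\tau)\|_T\le C\tau^{\min(k,1)}\|\rho\|_T.$$

*Proof.* From $(Gv)_t+v=GF$ we obtain $(I+GD)(Rv-v_\tau)=-\Pi\rho$. Thus $v-v_\tau=\rho-(I+GD)^{-1}\Pi\rho$. This proves the first bound, and also the second if $k=0$. Moreover,
$$(v-v_\tau,S_\tau\xi)_T=(\rho,\ S_\tau\xi-S_\tau^*AS_\tau\xi)_T.$$

Let $w\in\mathcal H_\tau$, and set $w(t^0_-)=0$. On the $n$th step, $w-w(t^{n-1}_-)=R\int_{t^{n-1}}^tDw\,ds$. Hence $w$ lies within $C\tau\|Dw\|_T$ of a function that is piecewise constant in time, and similarly with $D^*$. By (3.5), both $S_\tau\xi$ and $S_\tau^*AS_\tau\xi$ lie within $C\tau\|\xi\|_T$ of such functions. For $k\ge1$ these are orthogonal to $\rho$. ∎

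## 4. Error estimates.

Put $h_*=h$ for general $y_0\in\mathbf W$, and $h_*=h^2$ if $y_0\in\mathbf V$.

**Proposition 4.1.** *Let $f,y_d\in\mathcal H$, $\eta_y=\|y-Ry\|_T$ and $\eta_\mu=\|\mu-R'\mu\|_T$. On every partition,*
$$\|g-g_h\|_T+\|\mu-\mu_h\|_T\le C\big(h^2+\eta_\mu+\tau^{\min(k,1)}\eta_y\big),\qquad \|y-y_h\|_T\le C(h_*+\eta_y+\eta_\mu).$$

*Proof.* Set $F=f+g+\iota y_0$ and $\hat\mu_h=S_h^*(S_hF-y_d)$. Adding the continuous and discrete variational inequalities, as in [9], gives
$$\alpha\|g-g_h\|_T^2\le(\mu_h-\mu,g-g_h)_T=(\hat\mu_h-\mu,g-g_h)_T-\|S_h(g-g_h)\|_T^2.$$
Hence $\alpha\|g-g_h\|_T\le\|\mu-\hat\mu_h\|_T$. Now write
$$\mu-\hat\mu_h=(S^*-S_\tau^*)(y-y_d)+S_\tau^*(y-S_\tau F)+(S_\tau^*S_\tau-S_h^*S_h)F-(S_\tau^*-S_h^*)y_d .$$
Lemma 3.2 bounds the second term, and after time reversal also the first. Lemma 3.1 bounds the last two. To finish, use the same lemmas in
$$\mu-\mu_h=\mu-\hat\mu_h+S_h^*S_h(g-g_h),\qquad y-y_h=y-S_hF+S_h(g-g_h).\qquad∎$$

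**Theorem 4.2.** *Let $y_0\in\mathbf W$, $f\in H^2[0,T;\mathbf L^2]$ and $y_d\in H^3[0,T;\mathbf W]$. For even $N$, take $t^n=\frac T2(2n/N)^8$ and $t^{N-n}=T-t^n$, $0\le n\le N/2$. Then*
$$\|y-y_h\|_T\le C\big(h_*+N^{-\min(k+1,5/2)}\big),$$
$$\|\mu-\mu_h\|_T+\|g-g_h\|_T\le C\big(h^2+N^{-\min(k+1,7/2)}\big).$$

*Proof.* Suppose that $\pm v_t+rAv=F$ on $I$, with $r>0$, and let $I'\Subset I$. For $X^s=H^s$ or $B^s$ we have
$$\|v\|_{X^{s+1}(I')}\le C\big(\|v\|_{X^s(I)}+\|F\|_{X^s(I)}\big), \tag{4.1}$$
with $C$ independent of $r$. To see this, multiply by a cutoff and note that the Fourier multiplier $i\xi(\pm i\xi+rA)^{-1}$ has norm at most one and commutes with translations.

Fix $r=2^{-j}T$, $j\ge1$. The steps with $t^{n-1}\in[r/2,r)$ have length at most $CN^{-1}r^{7/8}$. They lie in $[r/2,br]$, where $b=\min(2^8,T/(2r))$. Rescale time by $r$. On $(0,2b)$, the rescaled functions satisfy
$$y_t+rAy=rP(f+g),\qquad -\mu_t+rA\mu=r(y-y_d),\qquad g=\operatorname{Proj}(-\mu/\alpha).$$
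The functions $y,\mu,g$ are bounded in $L^\infty(\mathbf L^2)$, and the rescaled $rf$ and $ry_d$ are bounded in $H^2$ and $H^3$, all uniformly in $r$.

We apply (4.1) on successively smaller neighborhoods of $[1/2,b]$. First $y,\mu\in H^1$, hence $g\in H^1$, and then $y,\mu\in H^2$ and $\mu\in H^3$. Lemma 2.2 now gives $g\in B^{3/2}$. Therefore $y\in B^{5/2}$, and finally $\mu\in B^{7/2}$. All these bounds are uniform in $r$.

Let $s=\min(k+1,5/2)$ for $y$, and $s=\min(k+1,7/2)$ for $\mu$. By (3.3), the steps under consideration contribute at most
$$Cr\,(N^{-1}r^{-1/8})^{2s}=CN^{-2s}r^{1-s/4}$$
to $\eta_y^2$ or $\eta_\mu^2$. Since $s<4$, these terms are summable over $j$. The first step contributes at most $Ct^1\le CN^{-8}$. The interval $(T/2,T)$ is treated symmetrically. Since $\tau\le C/N$, Proposition 4.1 completes the proof. ∎

**Theorem 4.3.** *Let $y_0=0$, $f=0$ and $y_d\in C_c^\infty(0,T;\mathbf W)$. On every partition,*
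$$\|y-y_h\|_T\le C\big(h^2+\tau^{\min(k+1,7/4)}\big),\qquad \|\mu-\mu_h\|_T+\|g-g_h\|_T\le C\big(h^2+\tau^{\min(k+1,11/4)}\big).$$

*Proof.* By (2.1), $g\in H^1[0,T;\mathbf L^2]$, $g(T)=0$ and $g(0)\in\mathbf H^1_0$. Thus $v=Pg(0)\in\mathbf W\cap\mathbf H^1$. Let $v_\lambda$ be the spectral component of $v$ in $[\lambda,2\lambda)$, and put $w=Gv_\lambda$. The multiplicative trace inequality gives
$$\|v_\lambda\|^2=(v,Aw)=\nu(\nabla v,\nabla w)-\nu\int_\Gamma v\cdot\partial_{\mathbf n}w\le C\|w\|_{\mathbf H^1}^{1/2}\|w\|_{\mathbf H^2}^{1/2}\le C\lambda^{-1/4}\|v_\lambda\|.$$
Hence $v\in(\mathbf W,\mathbf V)_{1/2,\infty}$. By the spectral theorem, the map $v\mapsto e^{-|t|A}v$ is bounded from $\mathbf W$ to $H^{1/2}(\mathbb R;\mathbf L^2)$ and from $\mathbf V$ to $H^1(\mathbb R;\mathbf L^2)$. So $e^{-tA}v\in B^{3/4}(0,T)$. Since $y_t=e^{-tA}v+Sg_t$ and $Sg_t\in H^1[0,T;\mathbf L^2]$, we get $y\in B^{7/4}(0,T)$.

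Next, $\tilde g_t=F+g(0)(\delta_0+\delta_{2T})$ with $F\in L^2(\mathbb R;\mathbf L^2)$. By (2.2),
$$(Kg)_{tt}=\partial_t(A^2-\partial_t^2)^{-1}PF-\tfrac12e^{-tA}v+\tfrac12e^{-(2T-t)A}v\in B^{3/4}(0,T).$$
As $S^*y_d$ is smooth in time, $\mu=Kg-S^*y_d\in B^{11/4}(0,T)$. Apply (3.3) and Proposition 4.1. ∎

## 5. Lower bounds.

Throughout this section $y_0=0$ and $f=0$. A function has *rank at most $N$* if it is a sum of $N$ products $a_i(t)b_i(x)$. We write $\Sigma_N(v)$ for the distance in $\mathcal H$ from $v$ to such functions. Elements of $\mathcal H_\tau$ have rank at most $(k+1)N$.

### 5.1. Two auxiliary lemmas.

Let $\Theta\in C_c^\infty(0,1)$ have mean zero. For disjoint intervals $(t_i,t_i+\varepsilon)\subset(0,T)$, put
$$\theta_i(t)=\varepsilon^{-1/2}\Theta''\big((t-t_i)/\varepsilon\big).$$
Let finitely many $w_j\in\mathcal V$ have disjoint supports and satisfy $\|\Delta^rw_j\|\le C\kappa^{-r}$ for $r=0,1,2$, where $0<\kappa\le\varepsilon$. Define the matrices
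$$M(v)_{ij}=(v,\theta_iw_j)_T,\qquad M_1(v)_{ij}=(v,-\theta_i'w_j-\nu\theta_i\Delta w_j)_T,$$
$$M_2(v)_{ij}=(v,-\theta_i''w_j+\nu^2\theta_i\Delta^2w_j)_T.$$
The functions $\theta_i$ and $\theta_i'$ annihilate quadratic polynomials. Bessel's inequality therefore gives, in the Frobenius norm and for $0\le r\le3$,

$$|M(v)|_F+\kappa|M_1(v)|_F\le C\varepsilon^r\|\partial_t^rv\|_T,\qquad |M_2(v)|_F\le C\kappa^{-2}\|v\|_T. \tag{5.1}$$

**Lemma 5.1.** *If $M(g)$ has distance at least $\delta$ from all matrices of rank at most $2N$, then*
$$\Sigma_N(y)\ge c\kappa\delta,\qquad \Sigma_N(\mu)\ge c\kappa^2\big(\delta-|M_1(y_d)|_F\big).$$

*Proof.* The state equation gives $M(g)=M_1(y)$. Substituting $y=y_d-\mu_t+A\mu$ gives $M(g)=M_1(y_d)+M_2(\mu)$. If $q$ has rank at most $N$, then $M_1(q)$ and $M_2(q)$ have rank at most $2N$. Apply (5.1) to $y-q$ and to $\mu-q$. ∎

**Lemma 5.2.** *Let $|v|\le m/4$ on an interval $I$, and let $q$ be a scalar polynomial of degree at most $k$. Put $\hat q=q$ if $\sup_I|q|\le m$, and $\hat q=0$ otherwise. Then*
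$$\|v-\hat q\|_{L^2(I)}\le C_k\|v-\operatorname{Proj}q\|_{L^2(I)}.$$

*Proof.* In the first case $\operatorname{Proj}q=q$. In the second, Markov's inequality gives $|q|\ge m/2$ on a subinterval of length at least $c_k|I|$. There $|v-\operatorname{Proj}q|\ge m/4\ge\sup_I|v|$. ∎

### 5.2. The barrier for arbitrary temporal bases.

Fix a closed cube $Q_0$ of side $\ell_0$, parallel to the axes, whose concentric double lies in $\Omega$. Put
$$\ell_n=\ell_02^{-n}\frac{n+2}{2(n+1)}.$$
Each cube of level $n-1$ has as children its $2^d$ corner cubes of side $\ell_n$. Let $E_n$ be the union of the cubes of level $n$, and let $E=\bigcap_nE_n$. Then $|E|=(\ell_0/2)^d>0$.

Cubes of level $n\ge1$ are separated, in the maximum norm, by at least
$$\ell_{n-1}-2\ell_n=\frac{\ell_02^{-n}}{n(n+1)}.$$
Enlarge each such cube $Q$ on all sides by one third of this number. The resulting open cubes $Q^*\subset\Omega$ are disjoint at each level.

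Points $x\in E$ correspond to sequences $\sigma=(\sigma_r)_{r\ge1}$ of corners $\sigma_r\in\{0,1\}^d$. Normalized Lebesgue measure on $E$ corresponds to the uniform product measure on these sequences. Let $\langle\sigma_r\rangle\in\{0,\dots,2^d-1\}$ be the integer with binary digits $\sigma_r$. For a number $0<\varepsilon_0\le\min(1,T/4)$, to be chosen below, set

$$\varepsilon_n=\begin{cases}\varepsilon_0\,8^{-n},&d=3,\\ \varepsilon_0\,4^{-n}(n+1)^{-8},&d=2,\end{cases}\qquad\qquad \varphi(x)=\frac T2+\sum_{r\ge1}\langle\sigma_r\rangle\varepsilon_r.$$

For a cube $Q$ of level $n$, let $t_Q$ be the same expression with the sum stopped at $r=n$, and let $I_Q=[t_Q,t_Q+\varepsilon_n]$. Since $2^d\varepsilon_{n+1}\le\varepsilon_n$, these intervals are nested in the same way as the cubes. At each level their interiors are disjoint, and $\varphi(E\cap Q)\subset I_Q$. Write $I_0=[T/2,T/2+\varepsilon_0]$.

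The next result makes $\varphi$ the exact switching time of an optimal control.

**Proposition 5.3.** *For sufficiently small $\varepsilon_0$ there is a target $y_d\in C_c^\infty(0,T;\mathbf W)$ for which $u=-\mu/\alpha$ has the following properties.*

1. *$u\in H^2[0,T;\mathbf L^2]$, and $u,u_t$ are continuous on $I_0\times Q_0$.*
2. *$|u-g_b\mathbf e_1|\le m/4$ and $\partial_tu_1\ge1$ on $I_0\times Q_0$.*
3. *$u_1(\varphi(x),x)=g_b$ for every $x\in E$.*

*Proof.* *Step 1: solenoidal cutoffs.* On a cube, solenoidal $\mathbf H^2$ fields have a bounded linear choice of potential $\psi\in H^3$ with $\operatorname{curl}\psi=v$ [3]. For $d=2$ this is the stream function.

For $Q$ of level $n\ge1$, choose $\chi_Q\in C_c^\infty(Q^*)$ equal to one near $Q$, with $|\nabla^j\chi_Q|\le C(n^2/\ell_n)^j$ for $j\le3$. Use the rescaled potential on $Q^*$ to define $\mathcal E_Qv=\operatorname{curl}(\chi_Q\psi)$. Then $\mathcal E_Q$ maps $D(A)$ to itself, $\mathcal E_Qv$ is supported in $Q^*$ and equals $v$ on $Q$, and
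$$\|\mathcal E_Qv\|_{\mathbf H^2}\le Cn^6\big(\ell_n^{-2}\|v\|_{L^2(Q^*)}+\|\nabla^2v\|_{L^2(Q^*)}\big). \tag{5.2}$$

*Step 2: extension of the trace on the graph of $\varphi$.* Let $Z\in H^1[0,T;D(A)]$ have bounded $Z_t$. With $\hat Q$ denoting the parent of $Q$, define
$$\mathcal CZ=\sum_{n\ge1}\mathcal C_nZ,\qquad \mathcal C_nZ=\sum_{Q\text{ of level }n}\mathcal E_Q\big(Z(t_Q)-Z(t_{\hat Q})\big).$$
We have $|t_Q-t_{\hat Q}|\le\varepsilon_{n-1}$. Use (5.2), the disjointness of the $Q^*$, and the Cauchy–Schwarz inequality in time to obtain
$$\|\mathcal C_nZ\|_{\mathbf H^2}\le Cn^6\big(\ell_n^{-2}\varepsilon_{n-1}\|Z_t\|_{L^\infty}+\varepsilon_{n-1}^{1/2}\|AZ_t\|_T\big).$$
The coefficient $n^6\ell_n^{-2}\varepsilon_{n-1}$ is at most $C\varepsilon_0n^62^{-n}$ for $d=3$, and at most $C\varepsilon_0n^{-2}$ for $d=2$. The series therefore converges in $D(A)\subset C(\bar\Omega)$, and
$$\|\mathcal CZ\|_{\mathbf H^2}\le C\varepsilon_0^{1/2}\big(\|Z_t\|_{L^\infty}+\|AZ_t\|_T\big), \tag{5.3}$$
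with $C$ independent of $\varepsilon_0$. On $E$ the series telescopes:
$$\mathcal CZ(x)=Z(\varphi(x),x)-Z(T/2,x),\qquad x\in E. \tag{5.4}$$

*Step 3: a fixed point.* Choose $b\in\mathcal V$ equal to $\mathbf e_1$ on $Q_0$, and $\chi\in C_c^\infty(0,T)$ equal to one on $[T/2,3T/4]$. By Lemma 2.1,
$$\Lambda=1+\alpha^{-1}\sup_{F\in\mathcal A_{ad}}\|(KF)_t\|_{L^\infty}$$
is finite. For $F\in\mathcal A_{ad}$ define
$$Z_F=\Lambda tb-\alpha^{-1}KF,\qquad v_F=\chi(t)\big[(g_b+\Lambda t)b-Z_F(T/2)-\mathcal CZ_F\big],\qquad u_F=v_F-\alpha^{-1}KF.$$

Each $\mathcal C_nZ_F$ depends continuously on $F\in\mathcal H$, and by Lemma 2.1 the series converges uniformly on $\mathcal A_{ad}$. Hence $F\mapsto u_F$ is continuous from $\mathcal A_{ad}$ to $\mathcal H$. Its range is bounded in $H^1[0,T;D(A)]$, so it is precompact in $\mathcal H$. Schauder's theorem provides $g\in\mathcal A_{ad}$ with $g=\operatorname{Proj}u_g$.

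The function $v_g$ is $\chi$ times an affine function of $t$ with coefficients in $D(A)$. Thus
$$y_d=\alpha(-\partial_tv_g+Av_g)$$
belongs to $C_c^\infty(0,T;\mathbf W)$, and $S^*y_d=\alpha v_g$. It follows that $S^*(Sg-y_d)=-\alpha u_g$. So (2.1) holds with $u=u_g$, and $g$ is the optimal control for this target.

On $I_0\times Q_0$ we have
$$u=g_b\mathbf e_1+Z_g-Z_g(T/2)-\mathcal CZ_g.$$
Property 1 follows from Lemma 2.1, property 3 from (5.4), and $\partial_tu_1\ge1$ from the choice of $\Lambda$. Finally, (5.3) gives $|u-g_b\mathbf e_1|\le C\varepsilon_0^{1/2}$ on $I_0\times Q_0$, with $C$ independent of $\varepsilon_0$ and $g$. Choose $\varepsilon_0$ so that this is at most $m/4$. ∎

Put $\omega_N=N^{-1}$ for $d=3$, and $\omega_N=N^{-1}(\log N)^{-8}$ for $d=2$.

**Theorem 5.4.** *For the target of Proposition 5.3 and all $N\ge2$,*
$$\Sigma_N(y)\ge c\,\omega_N^{5/2},\qquad \Sigma_N(\mu)\ge c\,\omega_N^{7/2}.$$
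*For every $k$, every partition with $N$ steps and every $q\in\mathcal H_\tau$,*
$$\|g-\operatorname{Proj}q\|_T\ge c_k\,\omega_N^{7/2}.$$
*In particular, the errors of (3.4) obey these lower bounds, with constants depending on $k$, for every spatial discretization.*

*Proof.* *Step 1: the test functions.* Under the product measure, whose expectation we denote by $\mathbb E$, the variables
$$X(\sigma)=\sum_r2^{-r}\sigma_r,\qquad \Phi(\sigma)=\sum_r2^{-dr}\langle\sigma_r\rangle$$
are uniformly distributed on $(0,1)^d$ and $(0,1)$. Choose $\zeta\in C_c^\infty((0,1)^d)$ with $\int_{(0,1/2)^d}\partial_1\partial_2\zeta\ne0$, and set
$$w=(\partial_1\partial_2\zeta,\,-\partial_1^2\zeta,\,0).$$
Here and below, the third component is omitted for $d=2$. The function $\Theta_0=1_{(0,2^{-d})}-2^{-d}$ has mean zero, and $\mathbb E[\Theta_0(\Phi)\,\partial_1\partial_2\zeta(X)]$ equals the nonzero integral above. By approximation in $L^2(0,1)$, we can fix $\Theta\in C_c^\infty(0,1)$ with mean zero and
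$$c_*=\mathbb E\big[\Theta(\Phi)\,\partial_1\partial_2\zeta(X)\big]\ne0.$$

At level $n$ there are $L=2^{dn}$ cubes $Q_j=x_j+[0,\ell_n]^d$. Use the construction of Section 5.1 with
$$\kappa=\varepsilon=\varepsilon_n,\qquad t_j=t_{Q_j},\qquad w_j=\ell_n^{-d/2}w\big((x-x_j)/\ell_n\big).$$
This is admissible because $\varepsilon_n\le C\ell_n^2$.

*Step 2: $M(g)$ is almost diagonal.* Put $F_i(x)=\int\theta_i(t)g(t,x)\,dt$ and $H(x)=\|u(\cdot,x)\|_{H^2(I_0)}$. Then $H\in L^2(\Omega)$. One integration by parts gives $|F_i(x)|\le C\varepsilon^{3/2}\operatorname{Var}_{(t_i,t_i+\varepsilon)}g_t(\cdot,x)$. By Lemma 2.2, as $n\to\infty$,
$$\sum_i\int_{E_n\setminus E}|F_i|^2dx\le C\varepsilon^3\int_{E_n\setminus E}H^2dx=o(\varepsilon^3). \tag{5.5}$$

For $x\in E$, put $a(x)=\partial_tu_1(\varphi(x),x)\ge1$. By Proposition 5.3, for almost every $x\in E$ and all $t\in I_0$,
$$g(t,x)=\hat g(t,x)-a(x)(t-\varphi(x))_+\mathbf e_1,$$
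where $\hat g(\cdot,x)\in H^2(I_0)$ and $|\hat g_{tt}|\le|u_{tt}|$. Therefore
$$F_i(x)=-\varepsilon^{3/2}a(x)\,\Theta\Big(\frac{\varphi(x)-t_i}{\varepsilon}\Big)\mathbf e_1+r_i(x),\qquad \sum_i|r_i(x)|^2\le C\varepsilon^4H(x)^2. \tag{5.6}$$
The first term vanishes unless $x\in Q_i$. By (5.5), (5.6) and Bessel's inequality,
$$|M(g)-\operatorname{diag}(\beta_j)|_F=o(\varepsilon^{3/2}),\qquad \beta_j=-\varepsilon^{3/2}\int_{E\cap Q_j}a\,\Theta\Big(\frac{\varphi-t_j}{\varepsilon}\Big)\,w_j\cdot\mathbf e_1\,dx.$$

*Step 3: the diagonal entries.* Describe $x\in E\cap Q_j$ by its digits $\sigma$ after the $n$th. Then
$$\frac{x-x_j}{\ell_n}=\sum_r\frac{\ell_{n+r-1}-\ell_{n+r}}{\ell_n}\,\sigma_r\to X(\sigma),\qquad \frac{\varphi(x)-t_j}{\varepsilon_n}=\sum_r\frac{\varepsilon_{n+r}}{\varepsilon_n}\langle\sigma_r\rangle\to\Phi(\sigma).$$
The coefficients are bounded by $2^{1-r}$, so the convergence is uniform in $\sigma$ and $j$. The oscillation of $a$ on $E\cap Q_j$ also tends to zero uniformly in $j$. Since $|E\cap Q_j|=|E|/L$ and $a\ge1$, we obtain for large $n$
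$$|\beta_j|\ge\tfrac12|c_*|\,\varepsilon^{3/2}\ell_n^{-d/2}|E|/L\ge c\,\varepsilon^{3/2}L^{-1/2}.$$
By the Eckart–Young theorem and Step 2, $M(g)$ has distance at least $c\varepsilon^{3/2}$ from all matrices of rank at most $L/2$.

*Step 4: the state and adjoint.* Choose the least $n$ with $L\ge4N$, so that $\varepsilon\ge c\omega_N$. By (5.1) with $r=3$, $|M_1(y_d)|_F\le C\varepsilon^2$. Lemma 5.1 gives both bounds for large $N$. The remaining $N$ follow because $\Sigma_N$ is nonincreasing.

*Step 5: the control.* Since $\mu$ is solenoidal, $M_2(\mu)$ is unchanged if $w$ is replaced by $w-\nabla\partial_2\zeta$. The first component of this field vanishes. The proof of Lemma 5.1 thus gives the stronger bound
$$\sum_{l=2}^d\|u_l-\hat q_l\|^2_{L^2(I_0\times Q_0)}\ge c\,\omega_N^{7}\qquad\text{for all }\hat q\text{ of rank at most }N. \tag{5.7}$$
On $I_0\times Q_0$ we have $g_l=u_l$ and $|u_l|\le m/4$ for $l\ge2$. Given $q\in\mathcal H_\tau$, apply Lemma 5.2 to $q_l(\cdot,x)$, for $l\ge2$ and $x\in Q_0$, on the intersection of each step with $I_0$. Extended by zero, the resulting $\hat q$ has rank at most $(k+1)N$, and the left side of (5.7) is at most $C_k\|g-\operatorname{Proj}q\|_T^2$. Now use (5.7) with $(k+1)N$ in place of $N$. ∎

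Spatial smoothness of the target does not restore arbitrarily high order.

**Proposition 5.5.** *There is a solenoidal target $y_d\in C_c^\infty((0,T)\times\Omega)^d$ such that $\Sigma_N(y)\ge cN^{-7/2}$ and $\Sigma_N(\mu)\ge cN^{-11/2}$ for all $N$.*

*Proof.* Choose a smooth, compactly supported solenoidal field $v$ that equals $(t-t^*-x_2+x_2^*,\,1,\,1)$ near an interior point $(t^*,x^*)$. Put $y_d=-\alpha\Lambda(v_t+\nu\Delta v)$, so that $u=\Lambda v-\alpha^{-1}Kg$. By Lemma 2.1, in a fixed neighborhood of that point,
$$u_1-g_b=\Lambda(t-t^*-x_2+x_2^*+\psi),\qquad \|\psi\|_{W^{1,\infty}}\le C/\Lambda .$$
Fix $\Lambda$ large. The zero set of $u_1-g_b$ is then locally a graph $x_2=\gamma(t,x')$, where $x'$ collects the other spatial variables and $\gamma-t$ has Lipschitz constant $O(1/\Lambda)$. In a small ball centered on this graph,
$$g=g_b(1,1,1)+\min(u_1-g_b,0)\,\mathbf e_1.$$

Within this ball take $L\asymp1/\varepsilon$ times $t_j$ and $L^{d-1}$ points $x'_l$, both on grids of spacing $4\varepsilon$. Let $x_{jl}$ be the spatial point of the graph over $(t_j,x_l')$. Choose a solenoidal $w\in C_c^\infty((0,1)^d)^d$ with $c_*=\int\Theta(x_2)\,w\cdot\mathbf e_1\,dx\ne0$. Use Section 5.1 with $w_{jl}=\varepsilon^{-d/2}w((x-x_{jl})/\varepsilon)$ and $\kappa=\varepsilon^2$.

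The entries of $M(g)$ with $i=j$ equal $-\Lambda\varepsilon^{(d+3)/2}(c_*+O(1/\Lambda))$. They form a matrix with $L$ orthogonal rows, each of norm at least $c\varepsilon^2$. For $i\ne j$, the function $u_1-g_b$ has one sign on the support of $\theta_iw_{jl}$. Such an entry is therefore either zero or the corresponding entry of $M(u_1\mathbf e_1)$. By (5.1), these entries have total Frobenius norm $O(\varepsilon^2)$.

Hence $M(g)$ has distance at least $c\varepsilon^{3/2}$ from the matrices of rank at most $L/2$. Also $|M_1(y_d)|_F=|M((\partial_t-\nu\Delta)y_d)|_F\le C\varepsilon^2$. Take $L=4N$ and apply Lemma 5.1. ∎

### 5.3. The barrier for quasi-uniform partitions.

**Theorem 5.6.** *Let $y_d\in C_c^\infty(0,T;\mathbf W)$, and suppose that*
$$\int_\Omega g(0,x)\,dx\ne0. \tag{5.8}$$
*For every $k$, every partition with sufficiently small first step $\tau_1$, and every $q\in\mathcal H_\tau$,*
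$$\|y-q\|_T\ge c\tau_1^{7/4},\qquad \|\mu-q\|_T\ge c\tau_1^{11/4},\qquad \|g-\operatorname{Proj}q\|_T\ge c\tau_1^{11/4}.$$
*Condition (5.8) holds on a nonempty open set of targets in $L^2[0,T;\mathbf W]$, and hence for some targets in $C_c^\infty((0,T)\times\Omega)^d$.*

*Proof.* *Step 1: slip of the initial acceleration.* Write $v=Pg(0)=g(0)-\nabla\psi$, with $\psi\in H^2(\Omega)$. If $v$ vanished on $\Gamma$, then so would $\nabla\psi$. The function $\psi$ would be constant on the connected set $\Gamma$, and so $\int_\Omega\nabla\psi=0$. Fields in $\mathbf W$ have mean zero, so this contradicts (5.8).

Thus $v$ has a nonzero tangential trace on some face. Choose orthonormal coordinates $(x',s)$ in which this face lies in $\{s=0\}$ and $\Omega\subset\{s>0\}$. With a suitable first tangential direction, there is a smooth $\chi(x')$, compactly supported in the face, such that
$$F_0=\int\chi(x')\,v_1(x',0)\,dx'\ne0.$$

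*Step 2: the boundary layer.* The formula $y_t=e^{-tA}v+Sg_t$ shows that $y\in C^1[0,T;\mathbf W]\cap C[0,T;\mathbf H^2]$ and $p\in C[0,T;H^1]$, with $\nabla p(0)=\nabla\psi$. By Lemma 2.1, $u$ and $g$ are continuous on $[0,T]\times\bar\Omega$. They vanish on $\Gamma$.

For small $s$, the function $Y(t,s)=\int\chi\,y_1\,dx'$ vanishes at $t=0$ and at $s=0$, and satisfies
$$Y_t-\nu Y_{ss}=F(t,s):=\int\big(\chi g_1+\nu(\Delta'\chi)y_1+(\partial_1\chi)p\big)dx'.$$
By the trace theorem $F$ is continuous, and $F(0,0)=F_0$. The solution on the half-line with constant source $F_0$ is
$$Y_\infty(t,s)=F_0\int_0^t\operatorname{erf}\big(s/\sqrt{4\nu r}\big)\,dr.$$
Given $\delta>0$, choose $s_1$ with $|F-F_0|\le\delta$ on $[0,s_1]^2$. On this square the maximum principle gives
$$|Y-Y_\infty|\le\delta t+C\operatorname{erfc}\big((s_1-s)/\sqrt{4\nu t}\big).$$
Consequently, as $\tau_1\to0$,
$$\tau_1^{-1}Y(\tau_1t,\sqrt{\tau_1}\,s)\to Y_\infty(t,s)\quad\text{uniformly on }[0,1]^2. \tag{5.9}$$

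*Step 3: testing.* The function $\nu\partial_s^2Y_\infty=-F_0\operatorname{erfc}(s/\sqrt{4\nu t})$ is not a polynomial in $t$. We can therefore choose $\theta,\eta\in C_c^\infty(0,1)$, with $\theta$ orthogonal to polynomials of degree $k$, such that
$$c_*=\iint Y_\infty(t,s)\,\theta(t)\eta''(s)\,dt\,ds\ne0.$$
Put $\hat\theta(t)=\theta(t/\tau_1)$ and $w=\tau_1\Delta\big(\chi(x')\eta(s/\sqrt{\tau_1})\big)\mathbf e_1$. By (5.9) and the bound $\|y(t)\|\le Ct$,
$$(y,\hat\theta w)_T=\tau_1^{5/2}(c_*+o(1)).$$

We have $A\mu=-\nu\Delta\mu+\nabla\pi$ with $\pi$ harmonic, so $(\nabla\pi,w)=0$. Since $y_d$ vanishes near $t=0$, the adjoint equation gives
$$(y,\hat\theta w)_T=(\mu,\hat\theta'w-\nu\hat\theta\Delta w)_T.$$
Both test functions are orthogonal to $\mathcal H_\tau$. Their norms are at most $C\tau_1^{3/4}$ and $C\tau_1^{-1/4}$, respectively. This proves the bounds for $y$ and $\mu$, even with the norms restricted to $(0,\tau_1)\times\operatorname{supp}\chi\times(0,\sqrt{\tau_1})$.

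For small $\tau_1$ we have $|u|\le m/4$ on this set. Lemma 5.2, applied to each component in the original coordinates, gives the bound for $g$.

*Step 4: targets satisfying (5.8).* The optimal control depends continuously on $y_d$ in $\mathcal H$. Hence $\mu(0)$ depends continuously on $y_d$ in $\mathbf L^2$, and (5.8) is an open condition.

Take $u^0=(\partial_2\zeta,-\partial_1\zeta,0)\in\mathcal V$ with $\partial_2\zeta\ge g_a$ everywhere and $\max\partial_2\zeta>g_b$. A product $\zeta$ of one-dimensional bumps that rises steeply and descends slowly in $x_2$ has these properties. Then
$$\int_\Omega\operatorname{Proj}u^0_1\,dx=-\int_\Omega(u^0_1-g_b)_+\,dx<0.$$
Set $\mu=-\alpha(1-t/T)u^0$ and $y_d=S\operatorname{Proj}(-\mu/\alpha)+\mu_t-A\mu$. Then (2.1) and (5.8) hold. Smooth, compactly supported solenoidal targets are dense in $L^2[0,T;\mathbf W]$, which gives the last assertion. ∎

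On quasi-uniform partitions $\tau_1\ge c\tau$. Under (5.8), the exponent $7/4$ in Theorem 4.3 is therefore exact for every $k\ge1$, and the exponent $11/4$ is exact for every $k\ge2$.
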